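# Sharing a Fraction of a Decision in Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In distributed greedy submodular maximization, $m$ cliques of bounded size retain a constant fraction of the optimum if each broadcasts one well-chosen decision. Naming one of $N$ possible actions takes $\log N$ bits. This work asks what remains when each clique may broadcast an arbitrary message of only $w\log N$ bits, for fixed $w<1$. We assume a commonly known monotone objective, shared randomness and unlimited computation. For $w\notin\{2/3,3/4,4/5,\dots\}$, the best worst-case guarantee is $\Theta(m^{-1/D})$ with $D=\max\{2,\lfloor 1/(1-w)\rfloor\}$, provided $N$ lies between a sufficiently large polynomial in $m$ and $2^{m^{1/D}/\log m}$. In this range, any fixed fraction of a name below two thirds beats silence by at most a constant factor, and beyond two thirds the exponent improves in jumps.**

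## I. Introduction

Sensor placement, task allocation and many other coordination problems ask a team of agents to maximize a submodular function. If the agents act in sequence and each responds greedily to all earlier decisions, the team obtains half of the optimum [1]. This guarantee deteriorates when agents observe only some of their predecessors [2], [3].

Grimsman, Hespanha and Marden [4] showed that choosing what to communicate recovers much of the loss. Their agents form cliques, and each clique announces the decision with the largest marginal contribution. The resulting guarantee is bounded below in terms of the clique size, however many cliques there are. Later work lets agents pass additional actions [5] and studies the communication complexity of related problems [6], [7], [8]. To our knowledge, these results count whole actions, or count bits up to logarithmic factors. They therefore do not distinguish a decision from 99% of its name.

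This paper asks what a fraction of a decision is worth. There are two sides to the question.

– *Compression:* Later agents only need to avoid redundant actions. Could a hash, a sketch or some other short message preserve a constant guarantee?

– *Partial information:* If not, how long must a message be before it helps at all, and how much does it then help?

Theorem 2 and Corollary 1 answer both questions up to constant factors, for bounded cliques and in the parameter range given in the abstract. The guarantee is a staircase in the message length, with steps at $2/3,3/4,4/5,\dots$ of a name. The upper bound holds for every encoding and every randomized strategy. The matching strategy uses shared randomness and full knowledge of the objective, and we do not claim that it is computationally efficient.

Several tools come from earlier work. Hiding one useful action among redundant ones follows Dobzinski, Nisan and Oren [9], and our indistinguishability argument resembles those for learning from few bits per sample [10]. Prescribing low-rank sets by inclusion–exclusion is due to Hrushovski [11] (see also [12]) and to Balcan and Harvey [13]. We extend that idea to sets with large $D$-wise intersections, using Razborov's plucking [14] in a form close to the spread approximations of [15]. The lower bound uses rejection sampling as in [16].

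## II. Model

### A. Submodularity

Let $S$ be a set of $N\ge2$ possible actions, and let $f:2^S\to\mathbb R_{\ge0}$ be normalized, monotone and submodular. Write $\Delta(A|B)=f(A\cup B)-f(B)$ and $[k]=\{1,\dots,k\}$. The symbol $\log$ denotes the binary logarithm, and $d(\cdot,\cdot)$ denotes total variation distance.

Agent $i$ has a private action set $X_i\subseteq S$ and selects one element of it, or nothing if $X_i=\emptyset$. The selected profile is $x^{\rm sol}$, and an optimal profile is $x^{\rm opt}$. In [4] actions are subsets of a base set; taking $S$ to be the list of possible actions recovers that setting.

### B. Sharing one decision

The agents are partitioned into cliques $\mathcal C=\{C_1,\dots,C_m\}$, $m\ge2$, which act in this order. An agent observes the earlier decisions in its own clique. Let $\omega=\max_k|C_k|$.

**Theorem 1** (Grimsman et al. [4])**:** Suppose every clique has at least two agents, agents respond greedily to the decisions they know, and each clique broadcasts its decision of largest marginal contribution. Then $f(x^{\rm sol})\ge f(x^{\rm opt})/(1+\omega)$.

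### C. Strategy rules

We let clique $C_k$ broadcast to all later cliques any message $z_k$ from an alphabet of at most $2^b$ symbols. For $i\in C_k$, the selection and information strategies are arbitrary maps

$$x_i^{\rm sol}=\pi_i\big(f,X_i,(x_j^{\rm sol})_{j\in C_k,\,j<i},z_1,\dots,z_{k-1}\big),\qquad z_k=I_k\big(f,(X_i)_{i\in C_k},z_1,\dots,z_{k-1}\big).\tag{1}$$

Both may also depend on a shared random seed. Theorem 1 uses $b=\log(N+1)$, allowing one symbol for no action. Other examples are a prefix of a name, a random hash, and silence ($b=0$).

### D. Efficiency

The best efficiency attainable with $b$ bits per clique is

$$\gamma^*(\mathcal C,N,b)=\inf_f\ \sup_{\{I,\pi\}}\ \inf_{X:\,f(x^{\rm opt})>0}\ \frac{\mathbb E f(x^{\rm sol})}{f(x^{\rm opt})}.\tag{2}$$

We abbreviate $\mathrm{SOL}=\mathbb Ef(x^{\rm sol})$.

## III. The Benefit of Short Messages

We start from a baseline without communication. It is the submodular analogue of a bound for matchings in [9], and we include a proof only for completeness.

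**Proposition 1:** $\gamma^*(\mathcal C,N,0)\ge 1/\big(\omega(2\sqrt m+2)\big)$.

*Proof:* Draw $j\in[\omega]$ uniformly and let the $j$th agent of each clique act for it, with an empty action set if there is no such agent. The other agents act arbitrarily. By subadditivity, any guarantee for $m$ single agents transfers to $\mathcal C$ with the loss of a factor $\omega$.

Let $t=\lceil\sqrt m\rceil$. Agent $k$ runs $t$ greedy steps on $X_k$ alone, with repetitions allowed, and obtains a set $A_k$. It selects the element from a uniformly random step. Greediness gives $\Delta(x_k^{\rm opt}|A_k)\le f(A_k)/t$. If $Y_k$ is the set of earlier decisions, submodularity gives $\sum_k\mathbb E\Delta(A_k|Y_k)\le t\,\mathrm{SOL}$. Hence $f(\bigcup_kA_k)\le t\,\mathrm{SOL}$ and $\sum_kf(A_k)\le(m+t)\mathrm{SOL}$. It follows that $f(x^{\rm opt})\le(t+1+m/t)\mathrm{SOL}$. ∎

**Theorem 2:** Let $D\ge2$ be an integer.

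(a) For $0\le w<D/(D+1)$ there are constants $\kappa,c$, depending only on $D$ and $w$, such that if $N\ge m^\kappa$, then

$$\gamma^*(\mathcal C,N,w\log N)\le c\,m^{-1/D}.\tag{3}$$

This holds even when $f$ is restricted to matroid rank functions.

(b) There is a constant $c'$, depending only on $D$, such that if $b\ge(1-1/D)\log N+2\log m+c'$, then

$$\gamma^*(\mathcal C,N,b)\ge\frac1{c'\omega\,(m^{1/D}+\log m\log N)}.\tag{4}$$

**Corollary 1:** Fix $\omega$ and $w\in[0,1)\setminus\{2/3,3/4,\dots\}$, and let $D=\max\{2,\lfloor1/(1-w)\rfloor\}$. There is $\kappa=\kappa(w)$ such that, for $\kappa\log m\le\log N\le m^{1/D}/\log m$,

$$\gamma^*(\mathcal C,N,w\log N)=\Theta(m^{-1/D}).\tag{5}$$

The upper bound in (5) is (3). The lower bound is Proposition 1 when $D=2$. When $D\ge3$ we have $w>1-1/D$, so (4) applies for large $\kappa$.

Before proving the theorem we discuss its meaning. The first steps of (5) are as follows.

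| Fraction $w$ of a name | $[0,2/3)$ | $(2/3,3/4)$ | $(3/4,4/5)$ | $(4/5,5/6)$ |
|---|---|---|---|---|
| Order of $\gamma^*$ | $m^{-1/2}$ | $m^{-1/3}$ | $m^{-1/4}$ | $m^{-1/5}$ |

First, the messages in Theorem 1 cannot be shortened by any fixed percentage. For every $w<1$ and $N\ge m^{\kappa(w)}$, the efficiency tends to zero as $m$ grows.

Second, the value of bandwidth is very uneven. Going from silence to 66% of a name gains at most a constant factor. Going from 66% to 67% gains a factor of order $m^{1/6}$. These are asymptotic statements, and our constants are large.

Finally, the steps have an intuitive explanation. To stay hidden from messages of $w\log N$ bits, a set of mutually redundant actions should have more than $N^w$ elements. Once $D(1-w)<1$, any $D$ independent random sets of this size typically intersect. Such intersections limit how small the value of each set can be.

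### A. Proof for Theorem 2

#### 1) Upper Bound

Choose $\zeta\in(0,\frac1{2D+2}]$ so that $q=\frac D{D+1}-\zeta>w$. Set

$$t=\lceil m^{1/D}\rceil,\qquad Q=\lceil N^q\rceil,\qquad c_0=\lceil12/\zeta\rceil.$$

We choose $\kappa$ last. Since $N\ge m^\kappa$ and $m\ge2$, any fixed positive power of $N$ may be assumed to exceed any fixed polynomial in $m$.

**Menus and pools.** There are $N^2$ labeled *menus*. A menu $G$ has entries $G(1),\dots,G(t)\in S$. There are $N^3$ labeled *pools*. A pool $P$ has $Q$ *slots*, each holding a pair $(G,a)$ with $a\in[t]$. Let

$$F_P=\{G(a'):(G,a)\text{ is in a slot of }P,\ a'\ne a\}.$$

We say that $P$ contains the elements of $F_P$. For each $x\in F_P$, fix a menu $G_P(x)$ that witnesses this membership.

The *random instance* draws a uniform pool $P$ and then $m$ independent uniform slots of $P$, holding $(G_k,a_k)$ for $k\in[m]$. The first agent of $C_k$ receives the entries of $G_k$ as its action set. All other action sets are empty. We call $o_k=G_k(a_k)$ the *hidden action*.

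For a set $W$ of pools, let $\deg_W(G)$ count the pools of $W$ with $G$ in a slot. Call $G$ *shared* in $W$ if $\deg_W(G)\ge2$. Let $T_W(x)=\{G_P(x):P\in W,\ x\in F_P\}$. Call $x$ *singular* in $W$ if $|T_W(x)|>D$, or if $|T_W(x)|\ge2$ and $T_W(x)$ includes a shared menu. Put

$$\nu(W)=\sum_{G\text{ shared}}\deg_W(G)+\sum_{x\text{ singular}}|T_W(x)|.\tag{6}$$

**Lemma 1:** The menus and pools can be chosen so that:

(i) $\nu(W)\le c_0|W|$ whenever $|W|\le N^{\zeta/20}$.

(ii) Let $\phi$ be any function of $(G,a)$ taking at most $2N^w$ values. On average over $P$, the law of $\phi$ on a uniform slot of $P$ is within distance $2/m^2$ of its law on a uniform pair.

(iii) With probability at least $1/2$ over the random instance, the hidden actions are distinct and no pool contains $8(D+1)$ of them.

*Proof:* Fill all entries and slots independently and uniformly.

(i) Suppose that a set $W$ of size $s$ violates the bound. Take its shared menus one at a time, followed by its singular elements, until their total contribution $u$ to (6) first exceeds $c_0s$. Then $u\le(c_0+1)s$.

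Form a graph containing the vertices $W$. Join each chosen menu to its pools in $W$, and each chosen element $x$ to the menus in $T_W(x)$. Join every unshared menu so introduced to its one pool in $W$. This graph has at most $3u$ vertices and $2u$ edges. There are thus at most $4^{3u}(9u^2)^{2u}\le(9u)^{4u}$ possibilities for it as an abstract graph with vertex types.

Fix such a graph. Its expected number of occurrences is at most a product with the following factors: $N^3$ per pool, $N^2$ per menu, $N$ per element, $Q/N^2$ per pool–menu edge, and $t/N$ per menu–element edge. An unshared menu and its pool edge contribute $Q$, which we charge to an adjacent element. Then:

- A shared menu with $j\ge2$ pools contributes $N^2(Q/N^2)^j\le(Q/N)^j$.
- An element of degree $j\ge D+1$ contributes at most $N(tQ/N)^j$.
- An element of degree $j\ge2$ with a shared neighbor contributes at most $t^j(Q/N)^{j-1}$.

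Each of these is at most $(2tN^{-\zeta})^j$, because $1-q=\frac1{D+1}+\zeta\ge2\zeta$. Also $N^{3s}\le N^{\zeta u/4}$ and $2t(9u)^4\le N^{\zeta/4}$. Hence (i) fails with probability at most $\sum_{u\ge1}N^{-\zeta u/2}\le1/10$.

(ii) Fix a codomain of size $\lfloor 2N^w\rfloor$ and a function $\phi$, and let $\epsilon=m^{-2}$. By Hoeffding's inequality and a union bound over sets of values, a given pool has distance above $\epsilon$ with probability at most $2^{2N^w}e^{-2\epsilon^2Q}\le e^{-2/\epsilon}$. Pools are independent, so at least $\epsilon N^3$ of them do so with probability at most $2^{N^3}e^{-2N^3}$. There are at most $(2N)^{tN^2}$ functions. Hence (ii) fails with probability at most $1/10$.

(iii) Draw the structure and the instance together. The sampled slots, their menus and the hidden actions are all distinct except with probability at most $3m^2/Q$. Condition on $P$ and on the sampled slots and their contents, with distinct menus. Fix any pool $P'$ and let $r=4(D+1)$.

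Call $k$ *direct* if $G_k$ occurs in an unsampled slot of $P'$. Any $r$ given indices are all direct with probability at most $(Q/N^2)^r$. Given all slots, the hidden actions of the remaining indices are independent uniform entries that are not used in defining $F_{P'}$. Any $r$ of them all lie in $F_{P'}$ with probability at most $(tQ/N)^r$.

So some pool contains $2r$ hidden actions with probability at most $2N^3(mtQ/N)^r\le2(2mt)^r/N$. The total failure probability is at most $1/10$. By Markov's inequality, the structure violates (iii) with probability at most $1/5$. Thus some structure satisfies all three properties. ∎

**The objective.** Fix such a structure. We need a submodular function that is small on every pool and large on the hidden actions.

A *cell* is a set $J$ of at most $D$ pools. Let $F_J=\bigcap_{P\in J}F_P$, with $F_\emptyset=S$. An element $x\in F_J$ is *transversal* for $J$ if the menus $G_P(x)$, $P\in J$, are distinct. Let $\tau(J)$ be the number of such elements. For a large integer $\beta$ depending only on $D$ and $c_0$, put

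$$\rho(J)=t^{D-|J|}\beta^{D^2+1-|J|^2},$$

and let $\rho$ vanish on sets of more than $D$ pools. Every cell has $\rho(J)\ge\beta$, and $\rho(J)\ge\beta t$ if $|J|<D$.

A *family* $\mathcal U$ is a collection of cells that is closed under passing to larger cells. Its minimal members are its *generators*. Write $\langle K\rangle$ for the family generated by the cell $K$, and $F(\mathcal U)=\bigcup_{J\in\mathcal U}F_J$. Define the Möbius coefficients

$$c_{\mathcal U}(J)=\sum_{K\subseteq J}(-1)^{|J\setminus K|}\mathbf 1[K\in\mathcal U],\quad\text{so that}\quad\sum_{K\subseteq J}c_{\mathcal U}(K)=\mathbf 1[J\in\mathcal U].\tag{7}$$

They have absolute value at most $2^D$ and equal $1$ on generators. They vanish unless $J$ is a union of generators: if some $P\in J$ lies in no generator inside $J$, toggling $P$ cancels the sum. For $A\subseteq S$ let

$$h(A,\mathcal U)=|A\cup F(\mathcal U)|+\sum_Jc_{\mathcal U}(J)\big(\rho(J)-\tau(J)\big).\tag{8}$$

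The sum is linear in the indicator of $\mathcal U$. Moreover $F(\mathcal U\cup\mathcal V)=F(\mathcal U)\cup F(\mathcal V)$ and $F(\mathcal U\cap\mathcal V)\subseteq F(\mathcal U)\cap F(\mathcal V)$. Therefore

$$h(A\cup A',\mathcal U\cup\mathcal V)+h(A\cap A',\mathcal U\cap\mathcal V)\le h(A,\mathcal U)+h(A',\mathcal V).\tag{9}$$

Let $\sigma_K(\mathcal U)$ be the sum of $\rho(J)$ over the generators $J\supseteq K$. Call $\mathcal U$ *$B$-spread* if $\sigma_K(\mathcal U)\le B\rho(K)$ for all cells $K$. For cells $J,K$, the definition of $\rho$ gives

$$\rho(J\cup K)\le\beta^{-2|J\setminus K||K\setminus J|}\,\rho(J)\rho(K)/\rho(J\cap K).$$

Grouping the generators $J$ of a $B$-spread family by $J\cap K$, we obtain

$$\sum_J\rho(J\cup K)\le2^DB\rho(K),\qquad\sum_{J\text{ incomparable with }K}\rho(J\cup K)\le2^DB\beta^{-2}\rho(K).\tag{10}$$

Every generator of $\mathcal U\cap\mathcal V$ is the union of a generator of each family. Applying (10) twice shows that the intersection of a $B$-spread and a $B'$-spread family is $4^DBB'$-spread. Their union is $(B+B')$-spread, and $\langle K\rangle$ is $1$-spread. Set $B_1=4^{D+2}$ and $B_2=4^DB_1$.

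**Lemma 2:** Every $B_2$-spread family satisfies $h(\emptyset,\mathcal U)\ge\sigma_\emptyset(\mathcal U)/2$.

*Proof:* This is immediate for $\mathcal U=\langle\emptyset\rangle$, so assume that all generators are nonempty. Write $\sigma=\sigma_\emptyset(\mathcal U)$. Let $W$ be the union of the generators, and let $\mathcal Q$ be the set of cells that are unions of one or more generators. Since $|W|\le DB_2\rho(\emptyset)=O(m)$, Lemma 1(i) applies to every subset of $W$.

A member of $\mathcal Q$ is built from a generator by repeatedly adding a generator incomparable with the current union. By (10), the non-generators in $\mathcal Q$ have total $\rho$-weight at most $\sigma\sum_{l\ge1}(2^DB_2\beta^{-2})^l\le2^{-D-2}\sigma$. Hence

$$\sum_Jc_{\mathcal U}(J)\rho(J)\ge\tfrac34\sigma,\qquad|\mathcal Q|\le2\sigma/\beta.$$

Let $\psi(x)$ be the sum of $c_{\mathcal U}(J)$ over the cells for which $x$ is transversal. By (8), it remains to show

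$$\sum_{x\in S}\big(\psi(x)-\mathbf 1[x\in F(\mathcal U)]\big)\le\sigma/4.\tag{11}$$

Let $W_1$ be the set of pools that form singleton generators, so that $t|W_1|\le\sigma/\beta$. Singleton cells contribute to $\psi(x)$ the number of pools of $W_1$ containing $x$. Write this number as $|T_{W_1}(x)|+y(x)$, with $y(x)\ge0$. The excess $y$ arises only from menus shared in $W_1$, each of which has $t$ entries. Thus $\sum_xy(x)\le c_0t|W_1|$. There are three cases for $x$.

- If $|T_W(x)|\le1$, only singletons contribute to $\psi(x)$. The summand in (11) is at most $y(x)$.
- If $|T_W(x)|\ge2$ and $x$ is not singular in $W$, the pools of $W$ containing $x$ form a cell for which $x$ is transversal. By (7), the summand is zero.
- If $x$ is singular in $W$, the summand is at most $|T_W(x)|+y(x)+2^Dn(x)$. Here $n(x)$ counts the cells $J\in\mathcal Q$ with $|J|\ge2$ for which $x$ is transversal.

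We now bound the sum of $n(x)$ over singular $x$. For $P\in W'\subseteq W$, define the *load* of $P$ in $W'$ as the number of its menus shared in $W'$, plus the number of $x\in F_P$ that are singular in $W'$ and have $G_P(x)$ unshared in $W'$. The loads sum to at most $\nu(W')\le c_0|W'|$. By repeatedly placing a pool of least load last, we can order $W$ so that each $P$ has load at most $c_0$ in the prefix $W_{\le P}$.

Consider a counted pair $(x,J)$, and let $P$ be the last pool of $J$. Suppose first that $x$ is not singular in $W_{\le P}$. Since $|T_J(x)|\ge2$, at most $D$ pools of this prefix contain $x$. So $J$ is a subset of the first $D$ pools containing $x$. There are at most $2^Dc_0|W|$ such pairs.

Suppose instead that $x$ is singular in $W_{\le P}$, and fix $J$. At most $c_0$ such elements have $G_P(x)$ unshared in the prefix. For the others, $G_P(x)$ is one of at most $c_0$ shared menus. For each such menu, fix a second pool $P'$ of the prefix that uses it. Then $x$ is singular in $J\cup\{P'\}$, which has at most $c_0(D+1)$ singular elements. This gives at most $(c_0+c_0^2(D+1))|\mathcal Q|$ pairs.

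Since $|W|\le D|\mathcal Q|$, the left side of (11) is at most $c_1(t|W_1|+|\mathcal Q|)\le3c_1\sigma/\beta$, where $c_1$ depends only on $D$ and $c_0$. Taking $\beta\ge12c_1$ proves (11). ∎

**Lemma 3:** The function

$$f(A)=\min\{h(A,\mathcal U):\mathcal U\text{ is }4\text{-spread}\}$$

is a matroid rank function. It satisfies $f(F_P)\le\beta^{D^2}t^{D-1}$ for every pool $P$. On the event in Lemma 1(iii), $f(\{o_1,\dots,o_m\})=m$.

*Proof:* The function is monotone and integer valued. Lemma 2 and the empty family give $0\le f(A)\le|A|$.

We claim that $f(A)\le h(A,\mathcal U)$ for every $B_1$-spread $\mathcal U$. If $\mathcal U$ is not $4$-spread, take $K$ with $\sigma_K(\mathcal U)>4\rho(K)$. Necessarily $|K|<D$ and $K\notin\mathcal U$. Passing to $\mathcal U'=\mathcal U\cup\langle K\rangle$ replaces the generators containing $K$ by $K$. This increases no $\sigma_{K'}$, so $\mathcal U'$ is still $B_1$-spread.

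Every non-transversal element of $F_K$ is an entry of a menu shared in $K$. Therefore

$$h(\emptyset,\langle K\rangle)=\rho(K)+|F_K|-\tau(K)\le\rho(K)+c_0Dt\le2\rho(K).$$

The family $\mathcal U\cap\langle K\rangle$ is $B_2$-spread, and its generators include those of $\mathcal U$ that contain $K$. Lemma 2 gives $h(\emptyset,\mathcal U\cap\langle K\rangle)\ge2\rho(K)$. By (9), $h(A,\mathcal U')\le h(A,\mathcal U)$. The family grows at each such step, so repetition ends at a $4$-spread family. This proves the claim.

The union and the intersection of two $4$-spread families are $B_1$-spread. The claim and (9) thus make $f$ submodular, and hence a matroid rank function. The family $\langle\{P\}\rangle$ gives the bound on $f(F_P)$.

Finally, let $O$ be the set of hidden actions. We have $h(O,\langle\emptyset\rangle)=\rho(\emptyset)\ge m$. In any other $4$-spread family, each generator covers at most $8(D+1)\le\beta/2$ elements of $O$. By Lemma 2, $h(O,\mathcal U)=h(\emptyset,\mathcal U)+|O\setminus F(\mathcal U)|\ge m$. ∎

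**Conclusion of the upper bound.** Run any strategy for $f$ on the random instance, with its seed fixed. Say that clique $k$ *succeeds* if $a_k$ is the first position at which its selected action occurs in $G_k$. A clique that does not succeed selects an element of $F_P$. Given the earlier messages, the message and success indicator of clique $k$ form a function of $(G_k,a_k)$ with at most $2N^w$ values.

Compare this with a reference process in which the pairs $(G_k,a_k)$ are independent, uniform and independent of $P$. Couple the messages and indicators of the two processes step by step, using the same $P$. The probability that they first differ at step $k$ is at most the expected distance between the two laws of that step, taken over $P$ and the reference history. That history is independent of $P$, so Lemma 1(ii) bounds the probability by $2/m^2$.

Each reference step succeeds with probability $1/t$. The true expected number of successes is therefore at most $m/t+2$, and

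$$\mathrm{SOL}\le\beta^{D^2}t^{D-1}+m/t+2=O(m^{1-1/D}).$$

Since $\mathbb Ef(x^{\rm opt})\ge m/2$, this proves (3). ∎

#### 2) Lower Bound

By the reduction in Proposition 1, it suffices to treat $m$ single agents. Put

$$\eta=1/(6D^2),\qquad L=\big\lceil(4/\eta)^DN^{1-1/D}\big\rceil.$$

Fix $f$, a number $V>0$ and an integer $R\ge1$. Call a profile $X$ *$V$-bounded* if every available action has $f(x)\le V$. Call a deterministic strategy *admissible* if every message is blank or lies in $[R]\times[L]$, and an agent with an empty action set always sends blank. Section IV proves the following.

**Theorem 3:** For $m$ single agents and every distribution on $V$-bounded profiles, some admissible strategy satisfies

$$\mathbb Ef(x^{\rm opt})\le\Gamma\,\mathrm{SOL}+m2^{-R}V,\qquad\Gamma=c_2(m^{1/D}+R\log N),\tag{12}$$

where $c_2$ depends only on $D$.

There are finitely many profiles and admissible strategies. By the minimax theorem, some mixture $\mathcal M_V$ of admissible strategies satisfies (12) on every $V$-bounded profile. The shared seed implements this mixture. It remains to remove the need to know $V$.

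Let $r=\lceil\log4m\rceil$ and $R=3r$. Choose a shared random parity, and call $2^{rl}$ a *scale* when the integer $l$ has that parity. Give each scale an independent uniform shared tag in $[2m]$.

Agent $k$ computes $v_k=\max_{x\in X_k}f(x)$, taken to be $0$ if $X_k=\emptyset$. If $v_k=0$, it sends blank. Otherwise it joins the smallest scale $V\ge v_k$, follows $\mathcal M_V$, and attaches the tag of $V$ to its message. It reads messages with other tags as blank. This needs at most $2m(1+RL)=O_D(m^2N^{1-1/D})$ symbols.

Let $v^*=\max_kv_k\le f(x^{\rm opt})$. The interval $[2^{-r}v^*,v^*)$ contains exactly one number $2^{rl}$, so with probability $1/2$ it contains no scale. In that case all agents with $v_k\ge2^{-r}v^*$ join one scale $V^*<4^rv^*$. With conditional probability at least $1/2$, no other occupied scale has the same tag as $V^*$.

On this event, the agents of scale $V^*$ run $\mathcal M_{V^*}$ on the profile in which all other action sets are emptied. Emptying them lowers the optimum by at most $m2^{-r}v^*\le f(x^{\rm opt})/4$. Also $m2^{-R}V^*\le f(x^{\rm opt})/4$. By (12) and monotonicity, $\mathrm{SOL}\ge f(x^{\rm opt})/(8\Gamma)$, which proves (4). ∎

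## IV. An Order-Optimal Strategy

This section constructs the strategy of Theorem 3. Selection is still greedy, but with respect to a public set of actions that stands in for the unknown earlier decisions. Each agent then sends the digest of its decision that reveals the most about *the decisions of its predecessors*.

### A. The strategy

Entropy $\mathsf H$, mutual information $\mathsf I$ and divergence $\mathrm{KL}$ are measured in nats. Let $\lambda=\lceil m^{1/D}\rceil$. Let $\xi_1,\dots,\xi_m$ be independent Bernoulli($p$) variables, independent of $X$. Here $p=c_3/\log N$, with $c_3=c_3(D)$ so small that $\mathsf H(\xi_1)+p\ln N\le\eta^2$. The agents never observe these variables, which serve only to define probability laws.

We define the rules by induction on $k$. They give agent $k$ a decision $x_k$ and a level $\ell_k\in\{0,\dots,R\}$. Let $Z_k$ be the list of earlier messages, let $Y_k$ be the set of earlier decisions, and let

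$$\Theta_{k,j}=\{x_l:l<k,\ \ell_l=j,\ \xi_l=1\}\subseteq Y_k.$$

Set $\Phi_0=\emptyset$ and break ties by a fixed order. Given $Z_k=z$, agent $k$ proceeds as follows.

1) *Public set.* Among the sets $\Phi$ with $\Phi_{k-1}\subseteq\Phi\subseteq S$, let $\Phi_k$ minimize

$$f(\Phi)+\lambda\,\mathbb E[\Delta(Y_k|\Phi)\mid Z_k=z].\tag{13}$$

2) *Selection.* Choose $x_k\in X_k$ to maximize $\Delta(x_k|\Phi_k)$. Let $\delta_k$ be the maximum, or $0$ if $X_k=\emptyset$. Set $\ell_k=j$ if $2^{-j}V<\delta_k\le2^{1-j}V$ with $j\in[R]$, and $\ell_k=0$ otherwise.

3) *Information.* Send blank if $\ell_k=0$. If $\ell_k=j\ge1$, let $\mu$ be the law of $\Theta_{k,j}$ given $Z_k=z$. Send $(j,\phi(x_k))$, where $\phi:S\to[L]$ maximizes

$$\mathrm{KL}\big(\mathrm{law}(\phi(x_k),\Theta_{k,j})\,\big\|\,\mathrm{law}(\phi(x_k))\otimes\mu\big).\tag{14}$$

In (14), both occurrences of "law" are conditional on the event $\mathcal E_{k,z,j}=\{Z_k=z,\ \ell_k=j\}$. On events of probability zero, use any admissible rule.

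### B. Two lemmas

Let $(x,\Theta)$ be a random element and a random subset of $S$, with any joint law. Let $\mu$ be a law on subsets whose support contains that of $\Theta$. Let $\Theta_1,\dots,\Theta_D$ be conditionally independent copies of $\Theta$ given $x$.

The first lemma says that if no digest of $x$ is informative, these copies are nearly independent. This is the source of the threshold $1-1/D$.

**Lemma 4:** Suppose that $d\big(\mathrm{law}(\phi(x),\Theta),\mathrm{law}(\phi(x))\otimes\mu\big)\le\eta$ for every $\phi:S\to[L]$. Then $d\big(\mathrm{law}(\Theta_1,\dots,\Theta_D),\mu^{\otimes D}\big)\le1/2$.

*Proof:* Choose $\phi_0:S\to[L]$ with fibers of size at most $2N^{1/D}$, and factor

$$\Lambda(x,\theta):=\frac{\Pr[\theta|x]}{\mu(\theta)}=\frac{\Pr[\theta|x]}{\Pr[\theta|\phi_0(x)]}\cdot\frac{\Pr[\theta|\phi_0(x)]}{\mu(\theta)}.$$

The first factor is at most $1/\Pr[x|\phi_0(x)]$, whose mean is at most $2N^{1/D}$. By the hypothesis, the second factor exceeds $2$ with probability at most $2\eta$. With $T=4N^{1/D}/\eta$, Markov's inequality gives $\Pr[\Lambda(x,\Theta)>T]\le3\eta$.

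Fix $1\le j<D$. Let $U=(\Theta_1,\dots,\Theta_j)$ and $\Lambda_j(x,U)=\prod_{l\le j}\Lambda(x,\Theta_l)$. Put $p_x=\Pr[\Lambda_j(x,U)\le T^{D-1}\mid x]$, so that $\mathbb Ep_x\ge1-3j\eta$.

Independently of everything else, draw $U_1,\dots,U_L\sim\mu^{\otimes j}$ and uniform thresholds $s_1,\dots,s_L\in[0,T^{D-1}]$. Let $\phi(x)$ be the first index $l$ with $s_l\le\Lambda_j(x,U_l)\le T^{D-1}$, or $1$ if there is none. Put $U'=U_{\phi(x)}$.

Given $x$, each index qualifies with probability $p_x/T^{D-1}$. Since $L\ge T^{D-1}/\eta$, some index qualifies with probability at least $1-e^{-p_x/\eta}\ge p_x-\eta$. A qualifying sample has the law of $U$ given $x$ and $\Lambda_j\le T^{D-1}$. Hence the laws of $(x,U')$ and $(x,U)$ are within $(3j+1)\eta$. The same holds after appending $\Theta_{j+1}$, which is conditionally independent of both given $x$.

For fixed samples and thresholds, $U'$ is a function of $\phi(x)$. Applying the hypothesis and averaging shows that $\mathrm{law}(U',\Theta_{j+1})$ is within $\eta$ of $\mathrm{law}(U')\otimes\mu$. Therefore

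$$d\big(\mathrm{law}(U,\Theta_{j+1}),\ \mathrm{law}(U)\otimes\mu\big)\le(6j+3)\eta.$$

A constant $\phi$ gives the same bound for $j=0$. Summing over $0\le j<D$ yields $3D^2\eta=1/2$. ∎

The second lemma says that if $D$ independent sets often nearly cover a common valuable element, they must be much more valuable than that element.

**Lemma 5:** Let $g$ be normalized, monotone and submodular, and write $g(A|B)=g(A\cup B)-g(B)$. Let $\Theta'\sim\mu$ and suppose that

$$g(A)-\mathbb Eg(A|\Theta')\le g(A)/\lambda\quad\text{for all }A\subseteq S.\tag{15}$$

If the conclusion of Lemma 4 holds and $g(x)\ge v$ almost surely, then

$$v\le2^{D+1}\big(\mathbb Eg(x|\Theta)+\lambda^{1-D}\,\mathbb Eg(\Theta')\big).$$

*Proof:* Let $\epsilon=\mathbb Eg(x|\Theta)$. Take a $\lambda$-ary tree of depth $D$, and give each non-root vertex $u$ an independent label $\theta_u\sim\mu$. Consider a leaf whose path has labels $\theta=(\theta_1,\dots,\theta_D)$. With probability

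$$\min\big\{1,\ \Pr[(\Theta_1,\dots,\Theta_D)=\theta]/\mu^{\otimes D}(\theta)\big\},$$

place at this leaf an element drawn from the law of $x$ given $(\Theta_1,\dots,\Theta_D)=\theta$. Use fresh randomness at each leaf. A leaf is occupied with probability at least $1/2$. The resulting subprobability law of its element and path labels is dominated by the law of $(x,\Theta_1,\dots,\Theta_D)$.

Let $A_u$ be the set of elements in the subtree of $u$. For $u$ at depth $j\ge1$, write $\mathbb Eg(A_u)=\lambda^{D-j}\alpha_j$. Domination and subadditivity give $\mathbb Eg(A_u|\theta_u)\le\lambda^{D-j}\epsilon$. In particular,

$$\alpha_D\ge v/2,\qquad\alpha_1\le\lambda^{1-D}\mathbb Eg(\Theta')+\epsilon.$$

Now let $u$ have depth $j\ge2$, and let $A$ be the union of the sets of its earlier siblings. Since $g(A|A_u)\ge g(A|\theta_u)-g(A_u|\theta_u)$, we have

$$g(A_u|A)\ge g(A_u)-g(A_u|\theta_u)-\big(g(A)-g(A|\theta_u)\big).$$

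The set $A$ is independent of $\theta_u$ and is contained in the set of the parent. By (15), the last bracket has mean at most $\lambda^{D-j}\alpha_{j-1}$. Summing over the $\lambda$ siblings gives $\alpha_{j-1}\ge\alpha_j-\epsilon-\alpha_{j-1}$, that is, $\alpha_j+\epsilon\le2(\alpha_{j-1}+\epsilon)$. Hence $v/2\le2^{D-1}(\alpha_1+\epsilon)$, and the lemma follows. ∎

### C. Proof for Theorem 3

*The public set has bounded value.* Let $\Psi_k$ be the expected minimum of (13), so $\Psi_1=0$. Since $\Phi_k$ is feasible at the next step, $\Psi_{k+1}\le\Psi_k+\lambda\,\mathbb E\Delta(x_k|Y_k)$. Thus $\mathbb Ef(\Phi_m)\le\lambda\,\mathrm{SOL}$.

Greedy selection and $\Phi_k\subseteq\Phi_m$ give $f(x^{\rm opt})\le f(\Phi_m)+\sum_k\delta_k$. With $n_j=\sum_k\Pr[\ell_k=j]$, we obtain

$$\mathbb Ef(x^{\rm opt})\le\lambda\,\mathrm{SOL}+2\sum_{j=1}^R2^{-j}Vn_j+m2^{-R}V.\tag{16}$$

*Most messages are uninformative.* Fix $j\in[R]$. The level $\ell_k$ can be read from $z_k$, and $\xi_k$ is independent of $X$. Given $Z_{k+1}$, describing the update from $\Theta_{k,j}$ to $\Theta_{k+1,j}$ therefore takes entropy at most $(\mathsf H(\xi_k)+p\ln N)\Pr[\ell_k=j]$. Hence

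$$\mathsf H(\Theta_{k+1,j}|Z_{k+1})\le\mathsf H(\Theta_{k,j}|Z_k)-\mathsf I(\Theta_{k,j};z_k|Z_k)+\eta^2\Pr[\ell_k=j].$$

Summing over $k$ gives $\sum_k\mathsf I(\Theta_{k,j};z_k|Z_k)\le\eta^2n_j$.

Let $s_{k,z,j}$ be the maximum of (14). Mutual information is the average divergence of the posterior from the prior. Keeping only the messages of level $j$ in this average, we get

$$\sum_{k,z}\Pr[\mathcal E_{k,z,j}]\,s_{k,z,j}\le\eta^2n_j.$$

Call $(k,z,j)$ *quiet* if $s_{k,z,j}\le2\eta^2$. The probabilities of the quiet events of level $j$ then sum to at least $n_j/2$.

*Uninformative messages have small marginals.* Fix a quiet triple. Consider $(x_k,\Theta_{k,j})$ conditional on $\mathcal E_{k,z,j}$, with $\mu$ as in (14). Pinsker's inequality gives the hypothesis of Lemma 4.

Let $g=\Delta(\cdot|\Phi_k)$. Comparing $\Phi_k$ with $\Phi_k\cup A$ in (13) gives

$$g(A)/\lambda\ge\mathbb E[g(Y_k)-g(Y_k|A)\mid Z_k=z]=\mathbb E[g(A)-g(A|Y_k)\mid Z_k=z].$$

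Since $\Theta_{k,j}\subseteq Y_k$, condition (15) holds for $\mu$. Lemma 5 and submodularity now yield

$$2^{-j}V\le2^{D+1}\Big(\mathbb E[\Delta(x_k|\Theta_{k,j})\mid\mathcal E_{k,z,j}]+\lambda^{1-D}\,\mathbb E[f(Y_k)\mid Z_k=z]\Big).$$

Multiply by $\Pr[\mathcal E_{k,z,j}]$, sum over the quiet triples, and extend the right side to all triples. For each $j$, the independence of $\xi_k$ gives

$$\sum_k\mathbb E\big[\mathbf 1[\ell_k=j]\,\Delta(x_k|\Theta_{k,j})\big]=\mathbb Ef(\Theta_{m+1,j})/p\le\mathrm{SOL}/p.$$

Also $\sum_j\Pr[\mathcal E_{k,z,j}]\le\Pr[Z_k=z]$. Therefore

$$\frac12\sum_{j=1}^R2^{-j}Vn_j\le2^{D+1}\big(R/p+m\lambda^{1-D}\big)\mathrm{SOL}.$$

Substituting into (16), with $m\lambda^{1-D}\le m^{1/D}$ and $1/p=O_D(\log N)$, proves (12). ∎

## V. Conclusion

For bounded cliques and $N$ in the range of Corollary 1, we have determined up to constants the efficiency attainable with any fixed fraction of a decision's name, other than the breakpoints $2/3,3/4,\dots$. No fraction below one preserves a constant guarantee, and the first polynomial gain over silence occurs at two thirds. It remains open what happens exactly at the breakpoints, whether the term $\log m\log N$ in (4) is needed, how the efficiency depends on growing clique sizes, and whether a polynomial-time strategy attains the same exponents.
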